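\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The limits of iterated random computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bloem proposed making pre-training data by passing noise repeatedly through independently sampled machines. He showed that $t+2$ iterations can dominate the time-$t$ universal distribution, with a constant that decays exponentially in $t$. We ask how far any choice of machines and prior can improve this, in his setting, where the iterate itself is the sample. We prove that no enumerable class with a computable prior has a limit that dominates the universal distribution. We then consider finite classes of deterministic finite-state machines with bounded delay, such as LSTMs of fixed width and precision, that contain the identity. For every prior and all large $t$, the constant is at most $t^{-1/20}$, whatever the number of iterations. A designed class of this kind attains $\Omega(t^{-1-\varepsilon})$ after $O(t)$ iterations, so the best possible loss is $\Theta(\log t)$ bits. If each machine reads two independent samples from the previous iteration, two linear-time machines suffice for a bounded loss.
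\end{abstract}

\section{Introduction}

Synthetic data can be made in any quantity. The difficulty is to decide what it should look like when the task is not yet known. Algorithmic complexity suggests sampling from the universal distribution $m$, which compresses as well as any computable source, up to a constant number of bits. In practice, one has to approximate it \cite{grau}.

Bloem \cite{bloem} proposed a simple approximation: take noise, pass it through a random machine, and repeat with a new machine each time. His Theorem~4.5 shows that with LSTMs, a setup map and a readout map, $t+2$ iterations dominate $t$ steps of a universal machine. The guarantee loses a number of bits linear in $t$. He notes that the loss would be bounded if the iteration converged to $m$, and suggests that this requires more powerful machines \cite[Sections 4.3 and 4.4]{bloem}.

We ask whether a better class, or a better prior, can close this gap.

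To see the obstacle, picture a row of monkeys. Each feeds a sheet of paper to a random machine and hands the result to the next. The sheet has two jobs: it is the \emph{sample}, and it is the only \emph{memory} the row has. A long computation fills many sheets with scratch work. These sheets are strings too, and some have short descriptions, so the universal distribution demands that they appear often. A computation that is making progress cannot keep returning to them.

Turning this conflict into proofs gives the following contributions.
\begin{enumerate}
\item For every enumerable class and computable prior, the limit of the iteration fails to dominate $m$ (Theorem~\ref{thm:nolimit}). The machines may use unlimited time and memory, and need not halt.
\item For every finite class of deterministic finite-state machines with bounded delay that contains the identity, the loss against time $t$ is at least $\frac1{20}\log t$ bits for large $t$. This holds for every prior and every number of iterations, without complexity assumptions (Theorem~\ref{thm:lower}).
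\item A designed class of this kind loses only $(1+\varepsilon)\log t+O(1)$ bits after $O(t)$ iterations (Theorem~\ref{thm:upper}).
\item If each new string is computed from two independent parents, two linear-time machines achieve a bounded loss (Theorem~\ref{thm:parents}).
\end{enumerate}
As in Bloem's theorem, these results concern the probabilities of whole strings, and the sample is the iterate itself. The lower bounds depend on this convention, to which we return in Section~\ref{sec:practice}.

\section{Preliminaries}

Let $\B$ be the set of finite binary strings. Logarithms are binary, and $a\wedge b=\min(a,b)$. We fix a universal prefix-free machine $U$ with the usual efficiency: for every prefix-free machine there is a prefix after which $U$ simulates $r$ steps of that machine in $O(r\log r)$ steps \cite{hs,lv}. Let $m(x)$ be the probability that $U$, fed fair bits, halts with output $x$. Let $m^t_U(x)$ be the probability that it does so within $t$ steps.\footnote{Bloem's $m^t_{\mathrm{UTM}}$ reads the output tape whether or not the machine has halted. With fair input bits it is at least $m^t_U$, so our lower bounds on the loss apply to it too.} We say that $\mu$ \emph{dominates} $\nu$ if $\mu\ge a\nu$ for a constant $a>0$.

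\paragraph{Iteration} Let $C$ be a class of machines with a prior $p$. Let $p_u$ be a distribution on $\B$ that gives equal probability to strings of equal length, so that $p_u(x)\le 2^{-|x|}$. We draw $X_0$ from $p_u$. We obtain $X_{n+1}$ by running a fresh $c\sim p$ with $X_n$ on its conditional tape and fresh random bits on its input tape. If $c$ does not halt, we move to an absorbing state $\dagger$. Write $m^n_C(x)=\Pr[X_n=x]$, and write $i$ for the identity machine. The best constant of domination is
\[
\Delta(n,t)=\min_{x:\,m^t_U(x)>0}\frac{m^n_C(x)}{m^t_U(x)},
\]
and we call $-\log\Delta(n,t)$ the \emph{loss}.

The sequence $(X_n)$ is a Markov chain. Let $\tau_A=\min\{n\ge1:X_n\in A\}$ and $\tau_x=\tau_{\{x\}}$. A subscript on $\Pr$ or $\E$ gives the starting state. We use some standard facts \cite[Chapter~1]{norris}. The averaged limit always exists, and
\begin{equation}\label{eq:limit}
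m^\infty_C(x):=\lim_{N\to\infty}\frac1N\sum_{n<N}m^n_C(x)=\frac{\Pr[\text{the chain visits }x]}{\E_x\tau_x}.
\end{equation}
If $p(i)>0$, then $m^n_C(x)$ itself converges to this value. A recurrent state lies in a closed communicating class, which we call its \emph{component}. If the mean return times in a component are finite, their reciprocals sum to $1$.

\paragraph{Finite-state classes} A function $c:\B\to\B$ is a \emph{finite-state machine with delay $\kappa$} if $|c(x)|\le|x|+\kappa$ and some deterministic finite automaton, writing one symbol for each symbol it reads, turns
\[
x\,\square\square\square\cdots\qquad\text{into}\qquad\square^\kappa\,c(x)\,\square\square\square\cdots .
\]
Here $\square$ is a padding symbol. A \emph{finite-state class} is a finite set of such machines that contains $i$, with a prior that is positive on each of them. We may take a common $\kappa$.

A deterministic LSTM of fixed width and precision, with input and output columns of equal size and a fixed number of compute tokens, is such a machine. There are finitely many of these LSTMs, and a rounded Gaussian is one prior on them.

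\section{Related work}

\paragraph{Universal pre-training} Grau-Moya et al.\ \cite{grau} sample training data from a resource-bounded universal machine, and Cowsik et al.\ \cite{cowsik} learn a generator of its programs. Lewandowski et al.\ \cite{lewandowski} obtain universal computation from a single random network by learning a codebook. For the iteration of independently sampled machines, Bloem's theorem is the only bound we know of.

\paragraph{Computable approximations} No computable distribution dominates $m$ \cite{lv}. This does not settle our question, since the computable semimeasures $m^t_U$ converge to $m$, and a Markov chain need not converge at a computable rate. M\"uller \cite{muller} studies a different chain, of universal machines that emulate one another, and shows that it has no stationary distribution. A penalty of $\log t$ bits is familiar from Levin's complexity and from speed priors \cite{lv,schmidhuber,filan}. Our construction combines that idea with restarts under a doubling time budget, in the spirit of \cite{luby}.

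\paragraph{Non-malleable codes} Our finite-state bound has to locate strings of low probability under a samplable distribution. Doing this deterministically is, in general, tied to open problems in derandomization \cite{lors}. We avoid these with a variant of non-malleable codes \cite{dpw}. Such codes are known against split-state tampering, using inner products \cite{adl}, and against streaming tampering \cite{ball}. Our variant uses standard ingredients: Lindsey's lemma \cite{cg}, a one-time authentication tag \cite{wc}, and the selection of one item from each of many pairs \cite{ddn}. We prove the properties we need directly.

\section{In theory}

We first rule out a universal limit. We then make the argument quantitative in three steps. Near any string that can reach many others, there are strings to which the chain is slow to return. A code lets us sample such strings so that they are far apart. A set of such strings must have little mass. We end with the two constructions.

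\subsection{No limit is universal}

\begin{theorem}\label{thm:nolimit}
Let $C$ be an enumerable class with a computable prior. There is a computable sequence of strings $x_1,x_2,\ldots$ with $m^\infty_C(x_k)\le2^{-k}$. In particular, $m^\infty_C$ does not dominate $m$.
\end{theorem}

\begin{proof}
The second claim follows from the first, since $m(x_k)=\Omega(k^{-2})$. If $m^\infty_C(x)=0$ for some $x$, take $x_k=x$. Otherwise, by \eqref{eq:limit}, every string has a finite mean return time. So $\B$ is partitioned into components, and $\dagger$ is never reached.

The transition probabilities are lower semicomputable, so reachability is computably enumerable. The quantity
\[
\E_x\tau_x=\sum_{l\ge0}\Pr\nolimits_x[\tau_x>l]
\]
is a sum of probabilities of finite paths in $\B$. It is therefore lower semicomputable, uniformly in $x$.

Suppose that the mean return times are unbounded. Approximate them all from below, and let $x_k$ be the first string found with $\E_x\tau_x>2^k$. Then \eqref{eq:limit} gives the claim.

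Suppose instead that they are bounded. Their reciprocals sum to $1$ on each component, so the components have bounded size, and there are infinitely many of them. Let $D$ be the largest size that occurs infinitely often, and let $Y$ be the finite union of the larger components. We build $D$ and $Y$ into the algorithm.

Given $k$, search for a string $x\notin Y$ and $D$ distinct strings reachable from it, each of length at least $k+\log D$. The search ends, because there are infinitely many disjoint components of size $D$. Since $x\notin Y$, the strings found are the whole component of $x$. No mass moves between components, so $m^n_C(x)\le D\,2^{-k-\log D}$ for every $n$. Take $x_k=x$.
\end{proof}

It follows that if $t_n\to\infty$, the running averages of $\Delta(n,t_n)$ tend to zero.

In this generality, the decay can be as slow as any computable rate. Let $g\ge1$ be computable, integer-valued, nondecreasing and unbounded. Consider the machine that ignores its conditional, draws $j\ge1$ with probability $2^{-j}$, and runs $U$ for at most $\min\{t:g(t)\ge2^j\}$ steps. It achieves $\Delta(n,t)\ge1/(2g(t))$ for all $n\ge1$. To obtain a rate, we must therefore bound the machines.

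\subsection{Return times}

For a horizon $s$, write $T(y)=\E_y[\tau_y\wedge s]$. Write $h_s(y,z)$ for the probability that the chain started at $y$ is at $z$ at some time in $\{0,\ldots,s-1\}$.

\begin{lemma}\label{lem:return}
Suppose that every nonzero transition probability is at least $\rho$. Let $z=y_1,y_2,\ldots,y_k$ be distinct states, each after the first reachable in one step from an earlier one. If $s\ge8k^3/\rho$, then
\[
\frac1k\sum_{j=1}^k h_s(y_j,z)\,T(y_j)\ge\frac k{20}.
\]
\end{lemma}

\begin{proof}
Let $H(x,y)=\E_x[\tau_y\wedge s]$ for $x\ne y$, and let $H(x,x)=0$. By the strong Markov property, $H$ satisfies the triangle inequality. If $y\neq x$ is reachable from $x$ in one step, then
\[
T(x)\ge\rho H(y,x)\qquad\text{and}\qquad H(x,y)\le T(x)+(1-\rho)H(x,y).
\]
For the first inequality, consider a first step to $y$. For the second, if the first step misses $y$, wait for a return to $x$ and try again. So $H(x,y)$ and $H(y,x)$ are both at most $T(x)/\rho$.

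Suppose that $T(y_l)\le k^2$ for all $l<j$. Summing along a path from $z$ to $y_j$ through earlier states gives
\[
H(y_j,z),\ H(z,y_j)\le k^3/\rho\le s/8,
\]
and hence $h_s(y_j,z)\ge7/8$. If some $T(y_j)$ exceeds $k^2$, the term of the first such $j$ alone proves the lemma.

Otherwise, these bounds hold for every $j$. Start the chain at $z$. By Markov's inequality, it reaches $y_j$ before time $s/2$ with probability at least $3/4$. By Markov's inequality for the truncated return times, the next $\lfloor s/(8T(y_j))\rfloor$ returns take less than $s/2$ steps in total with probability at least $3/4$. So the expected number of visits to $y_j$ before time $s$ is at least $s/(16T(y_j))$.

There are at most $s$ visits in all, so $\sum_j1/T(y_j)\le16$. By Cauchy--Schwarz, $\sum_jT(y_j)\ge k^2/16$. The lemma follows since $\frac78\cdot\frac1{16}\ge\frac1{20}$.
\end{proof}

For a finite class of deterministic machines and a given $k$, call $z$ \emph{confined} if fewer than $k$ strings are reachable from it, counting $z$ itself. Otherwise, let $y_1(z),\ldots,y_k(z)$ be the first $k$ strings found by breadth-first search from $z$, trying the machines in a fixed order.

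The lemma says that one of these strings is slow to recur. Naming it costs $\log k$ bits, which cancels the gain. With derandomization, we could compute it instead.

\begin{proposition}\label{prop:derand}
Assume that promise-$\mathrm{BPP}$ equals promise-$\mathrm P$. Let $C$ be a finite class of deterministic polynomial-time machines with $|c(x)|\le|x|+\kappa$ and a positive rational prior. There is an $\alpha>0$ such that for every large $t$, some $x$ has $m^\infty_C(x)<t^{-\alpha}m^t_U(x)$.
\end{proposition}

\begin{proof}
We may assume that $m^\infty_C$ is positive everywhere, so that $\B$ is partitioned into components. Let $k$ be a large power of two, and let $z=0^{k^2}$. If $z$ is confined, every string in its component has length at least $k^2-\kappa k$, so $m^\infty_C(z)\le k2^{\kappa k-k^2}$.

Otherwise, some $T(y_j(z))$ is at least $k/20$, with $s=O(k^3)$. Simulation distinguishes $T\ge k/20$ from $T\le k/40$ in randomized polynomial time. By assumption, we can then find a $j$ with $T(y_j(z))>k/40$ deterministically.

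In both cases, we compute from $k$, in time polynomial in $k$, a string $x$ with $m^\infty_C(x)\le40/k$. This string has $m^t_U(x)=\Omega(\log^{-2}k)$ once $t$ exceeds a fixed polynomial in $k$.
\end{proof}

For finite-state classes, we can do without the assumption. We will draw $j$ at random and hide it in the starting string $z$, in a form that the machines can neither read nor alter.

\subsection{Strings that are far apart}\label{sec:code}

Fix a finite-state class $C$. Constants in this subsection and the next may depend on $C$ and $p$. A \emph{word} $w\in C^r$ denotes the composition of its machines. Running their automata in series shows that $w$ is a finite-state machine with delay $\kappa r$ and $2^{O(r)}$ states. Shorter words can be padded with $i$.

A property of strings of a given length has \emph{cost} at most $S$ if, for every split into a prefix and a suffix, two players holding these parts can decide it deterministically by exchanging $S$ bits. For words of length at most $r$, the property $w(z)=w'(z)$ has cost $O(r+1)$. The first player sends the states of both automata and says whether their outputs have agreed so far, and the second player finishes the comparison.

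\paragraph{Parameters} Let $\rho=\frac12\min_cp(c)$, and let $k$ be a large power of two. Put
\[
s=\lceil8/\rho\rceil k^3,\qquad R=s^2 .
\]
Let $h$ be the least number of the form $2\cdot3^l$ with $h\ge\gamma R$. The integer $\gamma$ is a constant large enough that each quantity written $O(R)$ below is at most $h/10$. We identify $\{0,1\}^h$ with the field $F$ of order $2^h$, using the irreducible polynomial $X^h+X^{h/2}+1$ \cite[Theorem 1.1.28]{vanlint}.

A \emph{block} is a triple $(u,v,e)\in F^{12}\times F^{12}\times F$. Its two \emph{halves} are $u$ and $(v,e)$. It is \emph{marked} if $e=\langle u,v\rangle$. For a uniform block and real functions $f$ and $g$,
\begin{equation}\label{eq:lindsey}
\Bigl|\E\bigl[f(u)\,g(v,e)\,(2^h\one_{\text{marked}}-1)\bigr]\Bigr|\le2^{-5h}\|f\|_\infty\|g\|_\infty .
\end{equation}
Indeed, $2^h\one_{\text{marked}}-1$ is the sum of $\chi(\langle u,v\rangle)\chi(e)$ over the $2^h-1$ nontrivial additive characters $\chi$. Each matrix $\chi(\langle u,v\rangle)$ is a Hadamard matrix of order $2^{16h}$, so each term contributes at most $2^{-8h}\|f\|_\infty\|g\|_\infty$.

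\paragraph{The code} A \emph{key} is a triple $\sigma=(a,b,j)\in F\times F\times\{1,\ldots,k\}$, written with $\lambda=2h+\log k$ bits. A \emph{body} consists of $\lambda$ pairs of blocks, and the $l$-th bit of the key \emph{selects} one block of the $l$-th pair. Write the body as field elements $\omega_1,\ldots,\omega_M$, where $M=50\lambda$. A string $z$ of length $L=(M+1)h$ is \emph{valid for $\sigma$} if it is a body followed by the tag
\[
b+\sum_{l=1}^M\omega_la^l .
\]

We use two distributions on pairs $(\sigma,z)$. In both, the key is uniform, the blocks are independent given the key, and $z$ is valid for $\sigma$.
\begin{itemize}
\item In the \emph{code distribution}, the selected blocks are uniform marked blocks and the others are uniform.
\item In the \emph{reference distribution}, all blocks are uniform. Since $b$ masks the tag, $z$ is then uniform on $\{0,1\}^L$ and independent of $(a,j)$.
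\end{itemize}

\begin{lemma}\label{lem:hide}
For each key $\sigma$, let $E_\sigma$ be a property of cost at most $2h$. The probability that $z$ has property $E_\sigma$ differs by at most $2^{-h}$ between the two distributions.
\end{lemma}

\begin{proof}
Fix $\sigma$, and change the selected blocks from uniform to marked one at a time. For one change, condition on all other blocks and split $z$ between the two halves of the block. The first player sends the contribution of $u$ to the tag, which takes $h$ bits. The second player then knows the whole suffix.

The event is thus a disjoint union of at most $2^{3h}$ product sets in $u$ and $(v,e)$. By \eqref{eq:lindsey}, its probability changes by at most $2^{-2h}$. There are $\lambda\le2^h$ changes.
\end{proof}

\begin{lemma}\label{lem:far}
For large $k$, there is a set of \emph{good} pairs $(\sigma,z)$ with the following properties. We call $z$ good if it belongs to a good pair.
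\begin{enumerate}
\item[(i)] A pair from the code distribution is good with probability at least $1-2^{-h/2}$.
\item[(ii)] If $(\sigma,z)$ and $(\sigma',z')$ are good and $z'$ is reachable from $z$ in at most $R$ steps, then $(\sigma,z)=(\sigma',z')$.
\item[(iii)] The strings from which a good string is reachable in at most $R$ steps have $p_u$-probability at most $2^{-h/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply a word $w\in C^R$ to a string. The output at the positions of a half-block is determined by the input at those positions, the state of the automaton on reaching them, and the next $\kappa R$ input symbols. Reading padding in the output as zeros, a block $(u,v,e)$ is therefore replaced by $(\phi(u),\psi(v,e))$. Here $\phi$ and $\psi$ come from fixed families $\Phi$ and $\Psi$, each of size $2^{O(R)}\le2^{h/10}$, that cover all words and positions.

Call a half \emph{popular} if it has more than $2^h$ preimages under some map of the corresponding family. At most a fraction $2^{-0.9h}$ of the halves of each kind are popular. Call a block \emph{special} if it is marked and neither half is popular. In a uniform marked block, $u$ is uniform, and $(v,e)$ is within total variation distance $\Pr[v=0]=2^{-12h}$ of uniform. So such a block fails to be special with probability at most $3\cdot2^{-0.9h}$.

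Call a block \emph{risky} if some $(\phi,\psi)\in\Phi\times\Psi$ maps it to a special block. Fix $(\phi,\psi)$. Let $f$ and $g$ count preimages under $\phi$ and $\psi$, but set them to zero on popular halves. Both have mean at most $1$ and are bounded by $2^h$. By \eqref{eq:lindsey}, a uniform block is mapped to a special one with probability
\[
\E[fg\one_{\text{marked}}]\le2^{-h}(1+2^{-3h}).
\]
So a uniform block is risky with probability at most $2\cdot2^{-0.8h}$.

Call $(\sigma,z)$ good if $z$ is valid for $\sigma$ and
\begin{enumerate}
\item[(a)] every selected block is special;
\item[(b)] no unselected block is risky;
\item[(c)] no $w\in C^R$ maps $z$ to a different string that is valid for $\sigma$.
\end{enumerate}

We have bounded the probabilities that (a) and (b) fail. For (c), fix $w$. If $z'=w(z)$ differs from $z$ and is valid for $\sigma$, subtract the two tag equations. This shows that $a$ is a root of a nonzero polynomial of degree at most $M$ that is determined by $z$ and $w$. Under the reference distribution, this has probability at most $M2^{-h}$.

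For fixed $\sigma$ and $w$, the failure of (c) has cost $h+O(R)\le2h$: besides testing $w(z)=z$ and the length of $w(z)$, the players pass on a partial sum of its tag equation. Lemma~\ref{lem:hide} therefore bounds its probability under the code distribution by $(M+1)2^{-h}$. There are $2^{O(R)}$ words, so a pair fails to be good with probability at most
\[
3\lambda2^{-0.9h}+2\lambda2^{-0.8h}+2^{h/10}(M+1)2^{-h}\le2^{-h/2}.
\]
This proves (i).

For (ii), suppose that $\sigma\ne\sigma'$. Some block is selected by $\sigma'$ and not by $\sigma$. It is special in $z'$ and hence risky in $z$, which contradicts (b). So $\sigma=\sigma'$, and (c) gives $z=z'$.

For (iii), one of the first two blocks of a good string is special. A string that reaches it in at most $R$ steps has length at least $L-\kappa R\ge50h$, and one of its own first two blocks is risky. Given the length, these blocks are uniform under $p_u$. So the probability is at most $4\cdot2^{-0.8h}$.
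\end{proof}

\subsection{A logarithmic loss is necessary}

Put $\theta=p(i)/2$ and write $p=\theta\delta_i+(1-\theta)\tilde p$. The chain with prior $\tilde p$ has the same possible transitions as the original, each of probability at least $\rho$. In this subsection, recurrence, $\E_y$, $T$ and $h_s$ refer to this chain. The distribution $m^n_C$ keeps its meaning.

We need a version of Kac's return-time lemma \cite{kac} that holds at a fixed time.

\begin{lemma}\label{lem:kac}
There is a constant $K$ such that for all $A\subseteq\B$, $s\ge1$ and $n\ge s^2$,
\[
\sum_{y\in A}m^n_C(y)\,\E_y[\tau_A\wedge s]\le K .
\]
\end{lemma}

\begin{proof}
Let $a_r$ be the same sum with $m^n_C$ replaced by the law of the $\tilde p$-chain at time $r$. Each visit to $A$ starts an interval of time that lasts until the next visit, or for $s$ steps if that is sooner. These intervals are disjoint. Taking expectations gives $\sum_{r\in I}a_r\le|I|+s$ for every interval $I$ of times.

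The sum in the lemma equals $\sum_r\beta_ra_r$, where $\beta$ is the binomial distribution with parameters $n$ and $1-\theta$. Each set $I_v=\{r:\beta_r>v\}$ is an interval, and $\beta^*=\max_r\beta_r=O(n^{-1/2})$. Hence
\[
\sum_r\beta_ra_r=\int_0^{\beta^*}\sum_{r\in I_v}a_r\,dv\le\int_0^{\beta^*}(|I_v|+s)\,dv=1+s\beta^*=O(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every finite-state class, with any prior, there is a $t_0$ such that $\Delta(n,t)\le t^{-1/20}$ for all $t\ge t_0$ and all $n$.
\end{theorem}

\begin{proof}
Let $k$ be the largest power of two with $k^{19}\le t$, and take the parameters of Section~\ref{sec:code}. Define a source $q_k$ as follows. Draw $(\sigma,z)$ from the code distribution, with $\sigma=(a,b,j)$. If $z$ is confined, output $z$. Otherwise, output $z$ or $y_j(z)$, each with probability $\frac12$.

Sampling takes $O(h)$ field operations and one breadth-first search, for a total time of $O(h^3+k^2L)=O(k^{18})$. Describing $k$ takes $2\log\log k+O(1)$ bits. For large $t$, we thus have $m^t_U\ge\Omega(\log^{-2}k)\,q_k$, and so
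\[
m^n_C\ge\Delta'q_k\qquad\text{with}\qquad\Delta'=\Theta\bigl(\Delta(n,t)/\log^2k\bigr).
\]
We show that $\Delta'=O(1/k)$, uniformly in $n$. Since $k>t^{1/19}/2$, this proves the theorem. There are four cases, of which the last is the main one.

\medskip\noindent\textbf{Few iterations: $n<R$.} By Lemma~\ref{lem:far}(i) and (iii), the good strings have mass at least $\frac13$ under $q_k$ and at most $2^{-h/2}$ under $m^n_C$. So $\Delta'\le3\cdot2^{-h/2}$. From here on, assume that $n\ge R=s^2$.

\medskip\noindent\textbf{Some string is transient.} Fix such a string $x_0$, independently of $t$. Then $T(x_0)=\Omega(s)$, and Lemma~\ref{lem:kac} with $A=\{x_0\}$ gives $m^n_C(x_0)=O(1/s)$. Since $m^t_U(x_0)$ is bounded below for large $t$, we get $\Delta(n,t)=O(1/s)$. From here on, assume that every string is recurrent.

\medskip\noindent\textbf{At least half the strings of length $L$ are confined.} The breadth-first search makes $O(k^2)$ equality tests between words of length at most $k$, so being confined has cost $O(R)$. By Lemmas~\ref{lem:hide} and~\ref{lem:far}(i), the good confined strings have mass at least $\frac15$ under $q_k$.

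By recurrence, any string that can reach a confined $z$ lies in the component of $z$, and so reaches it in fewer than $k$ steps. By Lemma~\ref{lem:far}(iii), the good confined strings have mass at most $2^{-h/2}$ under $m^n_C$. So $\Delta'\le5\cdot2^{-h/2}$.

\medskip\noindent\textbf{Fewer than half are confined.} Put $V(\sigma,z)=0$ if $z$ is confined, and otherwise
\[
V(\sigma,z)=h_s(y_j(z),z)\;T(y_j(z))\le s .
\]
Under the reference distribution, $z$ and $j$ are uniform and independent, so Lemma~\ref{lem:return} gives $\E V\ge k/40$.

We transfer this bound to the code distribution. For $w,w'\in C^s$ and $0\le l<s$, consider the property that
\begin{itemize}
\item $z$ is not confined,
\item some initial segment of $w$ of length less than $s$ maps $y_j(z)$ to $z$, and
\item no nonempty initial segment of $w'$ of length at most $l$ fixes $y_j(z)$.
\end{itemize}
Averaging its indicator over independent $w,w'\sim\tilde p^{\otimes s}$ and summing over $l$ gives exactly $V$. The property is decided by $O(s)$ equality tests between words of length at most $k+s$, so its cost is $O(R)$. By Lemmas~\ref{lem:hide} and~\ref{lem:far}(i), under the code distribution,
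\[
\E[V\one_{\text{good}}]\ge k/40-s2^{-h}-s2^{-h/2}\ge k/50 .
\]

Let $A$ be the set of strings $y_j(z)$ that arise from good pairs with $V>0$. Take $y=y_j(z)$ and $y'=y_{j'}(z')$ in $A$, and suppose that $y'$ is reachable from $y$ in at most $s$ steps. Then there is a path $z\to y\to y'\to z'$ of length at most $k+2s\le R$, where the last part exists because $V(\sigma',z')>0$. By Lemma~\ref{lem:far}(ii), the two pairs are equal, and so $y=y'$.

Thus $\E_y[\tau_A\wedge s]=T(y)$ for all $y\in A$. Lemma~\ref{lem:kac} now gives
\[
K\ge\sum_{y\in A}m^n_C(y)T(y)\ge\Delta'\sum_{y\in A}q_k(y)T(y)\ge\frac{\Delta'}2\,\E[V\one_{\text{good}}]\ge\frac{\Delta'k}{100}.\qedhere
\]
\end{proof}

\subsection{A logarithmic loss is sufficient}

The next construction runs $U$ against a clock, and at each doubling of the elapsed time tosses a coin to decide whether to give up. Some care is needed because an output of $U$ may itself look like a computation in progress.

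\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$, there are a finite-state class of nine machines with a rational prior and a constant $D$ such that
\[
m^n_C\ge D^{-1}t^{-1-\varepsilon}\,m^t_U\qquad\text{for all }t\ge1\text{ and }n\ge Dt .
\]
\end{theorem}

\begin{proof}
We give $i$ prior probability $\frac12$. The other eight machines are indexed by three independent bits: a fair \emph{input bit}, a \emph{survival bit} that is $1$ with rational probability $\vartheta\in(2^{-1-\varepsilon},\frac12)$, and a \emph{release bit} that is $1$ with a probability $\delta$ chosen below.

We represent each tape of $U$ by two stacks, and add two unary clock stacks, a source and a target. A configuration is a string
\[
G\;1D_1\;1D_2\cdots1D_r\;0\;x .
\]
The header $G$ and the cells $D_l$ have fixed lengths. The header holds a control state, $D_l$ holds the $l$-th symbol from the top of each stack, and $x$ is a free suffix. Unused symbol codes count as blanks, and a stack ends at its first blank. If the string ends before the separator $0$, we discard any incomplete cell and take the suffix to be empty.

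Let $z_0$ be the initial configuration. It has one token on the source, an empty suffix, and a control state that the simulation never re-enters. To \emph{reset} is to output $z_0$. Each of the eight machines acts as follows.
\begin{enumerate}
\item If there is no valid header, it resets.
\item In a running state, it appends two blank cells and makes one step of the simulation, using the input bit if $U$ asks for one. Once $U$ has halted, the simulation moves the output, last bit first, onto the left end of the suffix, and then enters an erasing state.

In each running step the clock also ticks. If the source is nonempty, one token is popped from it and two are pushed onto the target. If it is empty, the two stacks swap roles when the survival bit is $1$, and the machine resets otherwise.
\item In the erasing state, it deletes the first cell. If there is no cell, it outputs the bare suffix when the release bit is $1$, and resets otherwise.
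\end{enumerate}
Each decision depends only on the header and the first cell. Apart from a reset, each action shifts symbols by a bounded distance. So these are finite-state machines with bounded delay.

We first show that the chain keeps returning to $z_0$. A \emph{round} lasts until the next reset or release. Start from any string of length $\ell$. The clock phase after $r$ swaps is reached with probability at most $\vartheta^r$, and it lasts at most $2^r\ell+1$ ticks. Since $2\vartheta<1$, the expected number of running steps is $O(\ell+1)$, and each adds $O(1)$ symbols.

Hence there is an integer $D_0$, independent of $\delta$, such that $D_0(\ell+1)$ bounds both the expected duration of the round and the expected value of one plus the final suffix length. Put $\delta=1/(2D_0)$. If $\ell_r$ is the length after $r$ rounds, then
\[
\E\bigl[(\ell_r+1)\one_{\text{no reset so far}}\bigr]\le2^{-r}(\ell+1).
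\]
Summing over rounds shows that from every string, the expected time until a reset is finite. By \eqref{eq:limit} and $p(i)>0$, there are $\eta>0$ and $n_0$ with $m^n_C(z_0)\ge\eta$ for all $n\ge n_0$. This settles the case $x=z_0$.

Now let $x\ne z_0$, and start at $z_0$. The chain leaves at once with probability $\frac12$. With probability $m^t_U(x)$, the input bits make $U$ output $x$ within $t$ steps. Simulating, erasing and releasing then take at most $D_1t$ non-identity steps, for a constant $D_1$. They use at most $1+\log(D_1t)$ survival bits and one release bit. With probability at least $\frac12$, the identity steps keep the total time within $4D_1t$. Decomposing by the last visit to $z_0$, we get for $n\ge n_0+4D_1t$
\begin{align*}
m^n_C(x)&\ge\sum_{l=1}^{4D_1t}m^{n-l}_C(z_0)\Pr\nolimits_{z_0}[X_l=x,\ \tau_{z_0}>l]\\
&\ge\frac{\eta\delta}4\,\vartheta^{1+\log(D_1t)}\,m^t_U(x)
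\ \ge\ \frac{\eta\delta\vartheta}4\,(D_1t)^{-1-\varepsilon}\,m^t_U(x).\qedhere
\end{align*}
\end{proof}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the best loss available to a finite-state class is $\Theta(\log t)$.

\subsection{More than one parent}

With one parent, emitting a sample overwrites all the work that led to it. With several parents, that work can be copied before it is lost.

Let $m^0_{C,d}=p_u$. Let $m^{n+1}_{C,d}$ be the law of $c(z_1,\ldots,z_d)$, where $c\sim p$ and the $z_l$ are independent samples from $m^n_{C,d}$. We use two linear-time machines. The machine $\mathsf{grow}$ outputs $1+\max_l|z_l|$ zeros. The machine $\mathsf{run}$ simulates $U$ on fresh bits for $|z_1|$ steps, and returns its output if it halts and the empty string otherwise.

\begin{theorem}\label{thm:parents}
Suppose that all machines in $C$ halt, that $p(\mathsf{run})>0$, and that $d\,p(\mathsf{grow})>1$. Then there is an $a>0$ with $m^{n+1}_{C,d}\ge a\,m^n_U$ for all $n$. In particular, $\liminf_nm^n_{C,d}$ dominates $m$.
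\end{theorem}

\begin{proof}
We use the usual survival argument for a branching process. Let $g_n$ be the probability that a sample from $m^n_{C,d}$ has length at least $n$. Then $g_0=1$ and $g_{n+1}\ge f(g_n)$, where
\[
f(g)=p(\mathsf{grow})\bigl(1-(1-g)^d\bigr).
\]
Since $f(0)=0$ and $f'(0)>1$, there is a $g^*\in(0,1)$ with $f(g^*)\ge g^*$. The function $f$ is increasing, so $g_n\ge g^*$ for all $n$. Take $a=p(\mathsf{run})\,g^*$.
\end{proof}

For $d=2$, these two machines with prior probabilities $\frac34$ and $\frac14$ are enough. For large enough $d$, so is any prior on halting machines that gives both of them positive weight.

\section{In practice}\label{sec:practice}

For an iteration of deterministic LSTMs of fixed width and precision that includes the identity, Theorem~\ref{thm:lower} says that no initialization scheme and no number of passes removes the logarithmic loss. To get a bounded loss, one has to change the shape of the generator.

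One option is to separate the memory from the sample. If a final map may be applied outside the loop, we can keep the configuration of $U$ as the iterate, never reset it, and read the output once at the end. Our lower bounds do not apply to this scheme, although each chain then yields only one sample.

The other option is to condition on several strings, as in Theorem~\ref{thm:parents}. Bloem's implementation already moves in this direction: besides the conditional, it draws a short seed from elsewhere in a buffer \cite[Algorithm~1]{bloem}. That algorithm therefore lies outside the one-parent iteration to which his theorems and our lower bounds apply.

\section{Discussion}

No enumerable class with a computable prior makes one-parent iteration universal in the limit. For finite-state classes, a designed prior reduces the loss in Bloem's guarantee from linear to logarithmic in the running time, and no prior reduces its order further. Up to a constant factor, this is the penalty that Levin's complexity imposes by definition. Here it is forced by the dynamics.

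\subsection{Limitations and future work}

\paragraph{The exponent} The best coefficient of $\log t$ lies between $\frac1{20}$ and $1$. We have not optimized the lower figure, which also depends on the efficiency of $U$. The upper figure uses a designed prior, and we do not claim it for Gaussian weights.

\paragraph{Other machines} Theorem~\ref{thm:lower} does not cover machines that sample each token at positive temperature, or that rescale the length of a string, as Bloem's setup and readout maps do. Theorem~\ref{thm:nolimit} covers both, but gives no rate. For general deterministic polynomial-time machines, our rate is conditional (Proposition~\ref{prop:derand}).

\paragraph{Prefixes and seeds} Our lower bounds concern the worst whole string, and make no claim about the probabilities of prefixes. We also leave open whether a seed of bounded length can replace the full second parent in Theorem~\ref{thm:parents}.

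\begin{thebibliography}{99}
\bibitem{adl} D. Aggarwal, Y. Dodis, S. Lovett. Non-malleable codes from additive combinatorics. STOC, 2014.
\bibitem{ball} M. Ball, D. Dachman-Soled, M. Kulkarni, T. Malkin. Non-malleable codes from average-case hardness: $\mathsf{AC}^0$, decision trees, and streaming space-bounded tampering. Eurocrypt, 2018.
\bibitem{bloem} P. Bloem. Universal pre-training by iterated random computation. arXiv:2506.20057, 2025.
\bibitem{cg} B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput. 17, 1988.
\bibitem{cowsik} A. Cowsik, K. Dolev, M. Y. Li, G. B. De Luca, N. Cohen, N. D. Goodman, Y. Levine. Self-play pretraining with zero data. arXiv:2609.30063, 2026.
\bibitem{ddn} D. Dolev, C. Dwork, M. Naor. Nonmalleable cryptography. SIAM J. Comput. 30, 2000.
\bibitem{dpw} S. Dziembowski, K. Pietrzak, D. Wichs. Non-malleable codes. ICS, 2010.
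\bibitem{filan} D. Filan, M. Hutter, J. Leike. Loss bounds and time complexity for speed priors. arXiv:1604.03343, 2016.
\bibitem{grau} J. Grau-Moya et al. Learning universal predictors. arXiv:2401.14953, 2024.
\bibitem{hs} F. C. Hennie, R. E. Stearns. Two-tape simulation of multitape Turing machines. J. ACM 13, 1966.
\bibitem{kac} M. Kac. On the notion of recurrence in discrete stochastic processes. Bull. Amer. Math. Soc. 53, 1947.
\bibitem{lewandowski} A. Lewandowski, M. C. Machado, D. Schuurmans. Universal computation is intrinsic to language model decoding. arXiv:2601.08061, 2026.
\bibitem{lv} M. Li, P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 4th edition. Springer, 2019.
\bibitem{vanlint} J. H. van Lint. \emph{Introduction to Coding Theory}, 3rd edition. Springer, 1999.
\bibitem{lors} Z. Lu, I. C. Oliveira, H. Ren, R. Santhanam. On the complexity of avoiding heavy elements. FOCS, 2024.
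\bibitem{luby} M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. 47, 1993.
\bibitem{muller} M. M\"uller. Stationary algorithmic probability. Theor. Comput. Sci. 411, 2010. arXiv:cs/0608095.
\bibitem{norris} J. R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.
\bibitem{schmidhuber} J. Schmidhuber. The speed prior: a new simplicity measure yielding near-optimal computable predictions. COLT, 2002.
\bibitem{wc} M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. J. Comput. Syst. Sci. 22, 1981.
\end{thebibliography}

\end{document}
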